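# Approximation Capabilities of Feedforward Networks in an Unknown Input Environment

Claude

*Autonomous unpublished manuscript*

**Abstract**—*For a bounded and nonconstant activation function, networks with one hidden layer are dense in $L^p(\mu)$ for each finite input environment measure $\mu$, but the approximating networks depend on $\mu$. We ask which continuous functions are the limit of a single sequence of networks in all the spaces $L^p(\mu)$ at once. Such a sequence exists for every uniformly continuous activation function if and only if the target is a Fourier–Stieltjes transform, and the best output amplitude that can be guaranteed is exactly its Fourier–Stieltjes norm. If derivatives are approximated as well, the same question singles out the spectral Barron classes. If all continuous activation functions are admitted, precisely the mixtures of Gaussian ridge functions remain. The usual activation functions reach all bounded continuous targets, whereas a typical band-limited one does not once there are two inputs. A second hidden layer removes the obstruction.*

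**Keywords**—Feedforward networks, Activation function, Input environment measure, Bounded approximation, Fourier–Stieltjes transform, Barron class.

## 1. INTRODUCTION

Density theorems for networks with one hidden layer are available in many function spaces. Compact input sets are treated by Cybenko (1989), Hornik (1991), and Leshno, Lin, Pinkus, and Schocken (1993). Uniform approximation on all of $R^k$ is studied by Ito (1992) and van Nuland (2024), and weighted spaces by Cuchiero, Schmocker, and Teichmann (2023) and Neufeld and Schmocker (2024).

The results of Hornik (1991) are distinguished by being general in two directions at once. The activation function $\psi$ may be any bounded Borel function that is not almost everywhere constant, and the input environment $\mu$ may be any finite measure on $R^k$. For each such pair the networks are dense in $L^p(\mu)$. If $\psi$ has $m$ bounded continuous derivatives, they are also dense in the corresponding weighted Sobolev space of order $m$. Hornik infers that universality is owed to the architecture and not to the activation function.

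These theorems let us inspect $\mu$ before choosing the networks. But a network may be used in an environment other than the one it was built for. We therefore ask: *can the approximating sequence be chosen first, so that it converges in every finite environment?*

Countably many environments cause no difficulty, because they can be merged into one. To serve all of them, the networks have to converge pointwise while their outputs stay within a fixed bound on the whole input space. So we are also asking whether accuracy on large sets can be had without arbitrarily large outputs elsewhere.

Approximation on compact sets, or with a weight that decays at infinity, gives no such bound. The closest result known to us is that of van Nuland (2024). If the univariate networks approximate some nonzero continuous function vanishing at infinity uniformly on $R$, then the networks with $k$ inputs approximate all such functions uniformly on $R^k$. This gives a positive answer for sigmoids, but it does not cover general bounded activation functions.

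We show that the general answer is negative, even for activation functions that satisfy the hypotheses of all of Hornik's theorems. We then determine exactly which continuous targets the architecture by itself guarantees. The answer is a Fourier condition of the type introduced by Barron (1993) as a sufficient condition for rates of approximation. Here it is necessary as well as sufficient, in a problem that mentions neither rates nor the size of the weights.

## 2. RESULTS

Activation functions and targets are real Borel functions, activation functions are always bounded, and $1\le p<\infty$ is fixed. We follow the notation of Hornik (1991). Thus $\mathfrak N_k(\psi)$ consists of the functions

$$g(x)=\sum_{j=1}^r\beta_j\,\psi(a_j'x-\theta_j),\qquad r\ge 1,\quad a_j\in R^k,\quad \beta_j,\theta_j\in R,$$

and

$$\|f\|_u=\sup_x|f(x)|,\qquad \|f\|_{p,\mu}^p=\int|f|^p\,d\mu,\qquad \|f\|_{m,p,\mu}^p=\sum_{|\alpha|\le m}\|D^\alpha f\|_{p,\mu}^p .$$

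A sequence $(g_n)$ in $\mathfrak N_k(\psi)$ is an *environment-free approximation* of $f$ if $\|f-g_n\|_{p,\mu}\to0$ for every finite measure $\mu$ on $R^k$.

**Lemma 1:** *A sequence $(g_n)$ in $\mathfrak N_k(\psi)$ is an environment-free approximation of $f$ if and only if $g_n\to f$ pointwise and $\sup_n\|g_n\|_u<\infty$.*

In particular, the notion does not depend on $p$. The *amplitude* $A_\psi(f)$ is the infimum of $\sup_n\|g_n\|_u$ over all these sequences, with $A_\psi(f)=\infty$ if there are none. Clearly $A_\psi(f)\ge\|f\|_u$.

Let $B(R^k)$ be the space of real Fourier–Stieltjes transforms

$$f(x)=\int e^{i\xi'x}\,d\rho(\xi),\tag{1}$$

where $\rho$ is a finite complex measure. We write $\|f\|_B$ for the total variation of $\rho$, and put $\|f\|_B=\infty$ if $f\notin B(R^k)$. The *spectrum* $\operatorname{sp}h$ of a bounded continuous function $h$ is the support of its distributional Fourier transform. If the spectrum is compact, then $h$ is entire and each of its derivatives is bounded on $R$.

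**Theorem 1:** *A continuous function $f$ on $R^k$ has an environment-free approximation from $\mathfrak N_k(\psi)$ for every bounded, nonconstant, uniformly continuous $\psi$ if and only if $f\in B(R^k)$. Moreover, as $\psi$ ranges over these functions,*

$$\sup_\psi A_\psi(f)=\|f\|_B .$$

*If $f\notin B(R^k)$, then $A_\psi(f)=\infty$ for some nonconstant $\psi$ with spectrum in $\{s:1/2\le|s|\le3/2\}$.*

Let $\gamma(t)=e^{-t^2}$, and let $G(R^k)$ be the space of functions

$$f(x)=\int\gamma(a'x-\theta)\,d\rho(a,\theta),$$

where $\rho$ is a finite signed measure on $R^{k+1}$.

**Theorem 2:** *A continuous function $f$ on $R^k$ has an environment-free approximation from $\mathfrak N_k(\psi)$ for every bounded, nonconstant, continuous $\psi$ if and only if $f\in G(R^k)$. If $f\notin G(R^k)$, then $A_\psi(f)=\infty$ for some nonconstant, infinitely differentiable $\psi$.*

For the simultaneous approximation of derivatives we have the following.

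**Theorem 3:** *For $f\in C^m(R^k)$, the following are equivalent.*

*(a) For every nonconstant $\psi\in C^m(R)$ whose derivatives of orders $0,\dots,m$ are bounded and uniformly continuous, there is a sequence $(g_n)$ in $\mathfrak N_k(\psi)$ with $\|f-g_n\|_{m,p,\mu}\to0$ for all finite measures $\mu$.*

*(b) $f$ has a representation (1) with $\int(1+|\xi|)^m\,d|\rho|(\xi)<\infty$.*

Individual activation functions can do much better than Theorem 1 guarantees.

**Theorem 4:** *Let $\psi$ be bounded and continuous, and suppose that the uniform closure of $\mathfrak N_1(\psi)$ contains a nonconstant element of $B(R)$. Then a function $f$ on $R^k$ has an environment-free approximation from $\mathfrak N_k(\psi)$ if and only if it is bounded and is the pointwise limit of a sequence of continuous functions. In that case $A_\psi(f)=\|f\|_u$.*

In the sense of category, however, this behavior is exceptional. Let $E$ be the set of continuous $\psi$ with $\|\psi\|_u\le1$ and $\operatorname{sp}\psi\subset[-1,1]$. With the topology of uniform convergence on compacta, $E$ is a compact metrizable space.

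**Theorem 5:** *Let $k\ge2$ and $f(x)=\cos(|x|^2)$. Then $A_\psi(f)=\infty$ for all $\psi$ in a dense $G_\delta$ subset of $E$.*

## 3. DISCUSSION

In Hornik's $L^p(\mu)$ theorem the regularity of $\psi$ plays no role. Once the environment is unknown, uniform continuity, continuity and measurability lead to three different answers. The inclusion $G(R^k)\subset B(R^k)$ is proper. Indeed, by dominated convergence every element of $G(R^k)$ has a limit along each ray, so $\cos x_1\notin G(R^k)$. (In one variable, sums of Gaussians with summable coefficients form the algebra studied by Meyer, 1992, Chapter 6.)

If measurable activation functions are admitted, only constant targets remain. Let $\psi$ be the indicator function of a compact nowhere dense set of positive measure. Each network is then constant on a dense open set. By Baire's theorem, a continuous pointwise limit of a sequence of networks is constant.

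Quite ordinary targets fail the condition of Theorem 1. A function in $B(R)$ has the same mean value, namely $\rho(\{0\})$, on both half-lines, so $\tanh\notin B(R)$. For $k\ge3$, the function $f(x)=\max(1-|x|^2,0)$ is not in $B(R^k)$, since its Fourier transform is a multiple of $|\xi|^{-k/2-1}J_{k/2+1}(|\xi|)$ and is not integrable. Thus van Nuland's conclusion does not extend to all smooth bounded activation functions, even if uniform convergence is weakened to bounded pointwise convergence.

The last example also bears on the classical problem with a compact input set. Let $\Omega$ be an open ball containing the support of $f$. Since $B(R^k)$ is stable under multiplication by smooth compactly supported functions, no element of it agrees with $f$ on $\Omega$. By Lemma 3 below, the test functions in the proof of Theorem 1 can be taken with support in $\Omega$. For the resulting $\psi$, every sequence of networks that converges to $f$ on $\Omega$ satisfies $\|g_n\|_u\to\infty$.

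Even a finite amplitude may be very large. The product

$$f(x)=\prod_{i=1}^k\frac{3\sin x_i+\sin3x_i}{\sqrt8}$$

has $\|f\|_u=1$ and $\|f\|_B=2^{k/2}$. So the overshoot forced by Theorem 1 can be exponential in the number of inputs.

Theorem 4 covers the bounded continuous activation functions in common use. Van Nuland's condition implies its hypothesis, since the closure then contains $\gamma$. This includes every nonconstant continuous $\psi$ with finite limits at $\pm\infty$, and in particular the ramp formed by two rectified linear units. The hypothesis also holds for all nonconstant almost periodic functions and for all nonconstant Fourier–Stieltjes transforms, including those of singular measures.

The bad activation function in Theorem 1 has to depend on the target, because each admissible $\psi$ reaches some continuous function outside $B(R^k)$. If $\psi\notin B(R)$, then $\psi(x_1)$ is such a function. If $\psi\in B(R)$, Theorem 4 applies.

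Our results have ancestors in harmonic analysis. Beurling (1945) showed that linear combinations of translates of a nonzero bounded uniformly continuous function can be made to converge to an exponential, uniformly on compacta and with convergence of the norms. Lemma 2 is a version of his theorem, and a similar localization in frequency is applied to networks by Siegel and Xu (2020). Koosis (1966) constructed bounded functions with $0$ in the spectrum such that no sequence of linear combinations of translates converges weakly to $1$. The gap between Theorems 1 and 2 is in this spirit.

Beurling and Koosis consider translates only. In a network, units of different scales and directions can cancel one another, and this is how the cosine reaches all bounded continuous targets. The main work below is to exclude such cancellation for all weights at once, and in Theorem 1 to do so while keeping the spectrum of $\psi$ extremely thin.

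Finally, the obstruction disappears with two hidden layers. Let $\psi$ be bounded, continuous and nonconstant, and let $f$ be bounded and continuous. By Theorem 2 of Hornik (1991), there are $g_n\in\mathfrak N_k(\psi)$ converging to $f$ uniformly on compacta. Let $b$ be a Schwartz function with $b(t)=t$ for $|t|\le\|f\|_u$. By Lemma 6 below, there are uniformly bounded $q_n\in\mathfrak N_1(\psi)$ converging to $b$ uniformly on compacta. The networks $q_n\circ g_n$ then converge to $f$ in every finite environment.

### Concluding Remark

When the environment is unknown, the view that the architecture alone provides universality is correct for two hidden layers and continuous activation functions. For one hidden layer it is correct exactly for the targets identified in Theorems 1–3. We have not characterized the individual activation functions that reach all bounded continuous targets, and we do not know whether this property for two inputs implies it for any number of inputs.

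## 4. PROOFS

We write $\hat w(\xi)=\int e^{-i\xi'x}w(x)\,dx$. A *test function* is a real, infinitely differentiable function with compact support. We use the following standard facts on bounded continuous functions on $R$.

- If $\operatorname{sp}h\subset[-\delta,\delta]$, then $\|h'\|_u\le\delta\|h\|_u$ (Bernstein's inequality; see Boas, 1954).
- Having spectrum in a given closed set is preserved by translations, linear combinations and bounded pointwise limits.
- A function with finite spectrum is a trigonometric polynomial, and its coefficients are bounded by its uniform norm.
- If $\operatorname{sp}h$ lies in a compact set $F$ not containing $0$, then $h$ has the bounded $j$th antiderivative $h*w_j$, where $w_j$ is a real Schwartz function with $\hat w_j(s)=(is)^{-j}$ near $F$.

**Proof of Lemma 1:** Sufficiency follows from dominated convergence. Conversely, point masses give pointwise convergence. If $\limsup\|f-g_n\|_u=\infty$, choose $n_1<n_2<\cdots$ and points $x_j$ with $|f(x_j)-g_{n_j}(x_j)|\ge2^j$. For $\mu=\sum_j2^{-j}\delta_{x_j}$ we get $\|f-g_{n_j}\|_{p,\mu}\ge1$, a contradiction. As each $g_n$ is bounded, $f$ is bounded and $\sup_n\|g_n\|_u<\infty$. ∎

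All lower bounds will come from the following consequence of dominated convergence. If $\sigma$ is integrable, $M>0$ and $A_\psi(f)<\infty$, then

$$\Big|\int g\sigma\,dx\Big|\le M\|g\|_u\ \text{ for all }g\in\mathfrak N_k(\psi)\quad\Longrightarrow\quad\Big|\int f\sigma\,dx\Big|\le M A_\psi(f).\tag{2}$$

We begin with the positive parts of Theorems 1 and 3.

**Lemma 2:** *Let $m\ge0$ and let $\psi$ be as in Theorem 3(a). There are $q_n\in\mathfrak N_1(\psi)$ with $\|q_n\|_u\le1$ such that, for $0\le j\le m$, we have $\|q_n^{(j)}\|_u\le2$ and $q_n^{(j)}\to\cos^{(j)}$ uniformly on compacta.*

**Proof:** Since $\psi$ is nonconstant, its spectrum contains a nonzero point, which after a dilation we may take to be $1$. Hence there is a Schwartz function $w_n$, with $\hat w_n$ supported in $(1-1/n,1+1/n)$, such that $h_n=\psi*w_n\ne0$. After translating $w_n$ and multiplying it by a complex number, $\|h_n\|_u=1$ and $h_n(0)>1-1/n$.

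By Bernstein's inequality, $v_n(t)=e^{-it}h_n(t)$ satisfies $\|v_n^{(j)}\|_u\le n^{-j}$. So $h_n\to e^{it}$ with all derivatives, uniformly on compacta, and $\|h_n^{(j)}\|_u\le(1+1/n)^j$.

By the uniform continuity assumption, the Riemann sums for $\operatorname{Re}h_n=\psi*\operatorname{Re}w_n$ converge uniformly on $R$, together with their first $m$ derivatives. Take such a sum with all these errors below $1/n$ and divide it by $1+1/n$. For large $n$ this gives $q_n$. ∎

**Proof of sufficiency in Theorems 1 and 3:** Let $f$ satisfy (b), with $m=0$ in the case of Theorem 1. The polar decomposition of $\rho$ gives

$$f(x)=\int\cos(\xi'x-\theta)\,d\nu(\xi,\theta),$$

where $\nu$ is a positive measure on $R^k\times[0,2\pi]$ with first marginal $|\rho|$. Discard the part of $\nu$ where $|\xi|$ is large, cut the rest into small cells, and move the mass of each cell to one of its points. For each $n$ this yields a finite sum $\sum_jc_j\cos(\xi_j'x-\theta_j)$ whose derivatives of order at most $m$ are within $1/n$ of those of $f$ on $\{|x|\le n\}$, and for which

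$$c_j\ge0,\qquad\sum_jc_j\le\|f\|_B,\qquad\sum_jc_j(1+|\xi_j|)^m\le C:=\int(2+|\xi|)^m\,d|\rho|.$$

Replace the cosine by a function $q_l$ from Lemma 2, with $l$ so large that the errors stay below $2/n$. The resulting network $g_n$ has $\|g_n\|_u\le\|f\|_B$ and $\|D^\alpha g_n\|_u\le2C$ for $|\alpha|\le m$. Dominated convergence gives (a), and also $A_\psi(f)\le\|f\|_B$. ∎

For the converses we need dual descriptions of the two target classes. The first goes back to Bochner (1934). For a bounded function $b$ on $R$, put

$$N_b(\sigma)=\sup_{a,\theta}\Big|\int b(a'x-\theta)\sigma(x)\,dx\Big|.$$

**Lemma 3:** *Let $f$ be continuous on $R^k$.*

*(a) If $|\int f\sigma\,dx|\le M\|\hat\sigma\|_u$ for all test functions supported in an open set $\Omega$, then $f$ agrees on $\Omega$ with a function $F$ satisfying $\|F\|_B\le M$.*

*(b) If $|\int f\sigma\,dx|\le MN_\gamma(\sigma)$ for all test functions, then $f\in G(R^k)$.*

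**Proof:** (a) Regard the complex continuous functions on $R^k$ that vanish at infinity as a real Banach space. By the Hahn–Banach and Riesz theorems, there is a complex measure $\rho$ of total variation at most $M$ with $\int f\sigma\,dx=\operatorname{Re}\int\hat\sigma\,d\rho$ for all $\sigma$ in question. Take $F(x)=\operatorname{Re}\int e^{-i\xi'x}d\rho(\xi)$.

(b) The function $(a,\theta)\mapsto\int\gamma(a'x-\theta)\sigma(x)\,dx$ is continuous. It is $O(1/|a|)$ uniformly in $\theta$, and it tends to zero as $|\theta|\to\infty$ uniformly for bounded $a$. So it vanishes at infinity in $R^{k+1}$, and the same argument applies. ∎

The next property rules out cancellation between different weight vectors.

**Definition.** A bounded continuous function $\psi$ is *decoupling* if, for all distinct nonzero real $\lambda_1,\dots,\lambda_r$ and all real $t_1,\dots,t_r$, there is a sequence $(y_n)$ such that

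$$\psi(\lambda_jy_n+s)\to\psi(t_j+s)\qquad\text{for all }s\in R,\ j=1,\dots,r.$$

By grouping units with equal weight vectors, we can write any $g\in\mathfrak N_k(\psi)$ as

$$g(x)=c+\sum_{j=1}^rh_j(a_j'x),\tag{3}$$

where the $a_j$ are distinct and nonzero, and each $h_j$ is a linear combination of translates of $\psi$. Choose $v\in R^k$ such that the numbers $\lambda_j=a_j'v$ are distinct and nonzero. If $\psi$ is decoupling, then $g(y_nv)\to c+\sum_jh_j(t_j)$, where the $t_j$ are at our disposal. Hence

$$\sup g=c+\sum_j\sup h_j,\qquad\inf g=c+\sum_j\inf h_j.\tag{4}$$

The cosine is not decoupling. The key to Theorem 1 is that a decoupling function can nevertheless have a spectrum that is as nearly finite as we please, on infinitely many scales. Let $D=\{s:1/2\le|s|\le3/2\}$.

**Theorem 6:** *Let a number $\Delta(n,\Lambda)>0$ be given for every integer $n\ge0$ and every finite set $\Lambda\subset D$. Then there are a nonconstant decoupling function $\psi$ with spectrum in $D$, and finite sets $\Lambda_n\subset D$ with $\Lambda_0=\{-1,1\}$, such that for every $n$ all points of $\operatorname{sp}\psi$ lie within distance $\Delta(n,\Lambda_n)$ of $\Lambda_n$.*

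We obtain $\psi$ by successive periodic approximation, a scheme familiar from the constructions of Anosov and Katok (1970) in dynamics. Let $\mathcal P$ be the set of real periodic trigonometric polynomials bounded by $1$. Call $(\lambda_1,\dots,\lambda_r;t_1,\dots,t_r)$ an *$n$-configuration* if

$$r\le n,\qquad 1/n\le|\lambda_j|\le n,\qquad|t_j|\le n,\qquad|\lambda_i-\lambda_j|\ge1/n\quad(i\ne j).$$

For each $r$ these form a compact set.

**Lemma 4:** *Let $\varphi\in\mathcal P$, $n\ge1$ and $\delta,\varepsilon,T>0$. There are $\varphi^*\in\mathcal P$ and $T^*>0$ such that*

*(i) $\operatorname{sp}\varphi^*\subset\operatorname{sp}\varphi+[-\delta,\delta]$;*

*(ii) $|\varphi^*-\varphi|<\varepsilon$ on $[-T,T]$;*

*(iii) for every $n$-configuration there is a $y\in[0,T^*]$ with $|\varphi^*(\lambda_jy+s)-\varphi(t_j+s)|<1/n$ for all $j$ and all $|s|\le n$.*

**Proof:** We give $\varphi$ a slowly drifting phase. For $\eta>0$ let

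$$\tau(t)=\eta\sum_{l=1}^{n}t^{l/(2n+1)}\quad(t\ge0),\qquad\tau(t)=\eta\sum_{l=n+1}^{2n}|t|^{l/(2n+1)}\quad(t<0).$$

Let $K\ge0$ be a Fejér kernel with integral $1$ and with $\hat K$ supported in $[-\delta,\delta]$. Put

$$\tilde\varphi(t)=\int\varphi\big(t+\tau(t-v)\big)K(v)\,dv.\tag{5}$$

By dominated convergence we can fix $\eta$ so small that $|\tilde\varphi-\varphi|<\varepsilon/2$ on $[-T,T]$. As $|t|\to\infty$, we have $\tau(t+v)-\tau(t)\to0$ uniformly for bounded $v$. So dominated convergence also gives

$$\sup_{|s|\le n}\big|\tilde\varphi(t+s)-\varphi(t+\tau(t)+s)\big|\to0\qquad(|t|\to\infty).\tag{6}$$

Let $P$ be a period of $\varphi$, and fix an $n$-configuration. We claim that the curve

$$y\mapsto\big(\lambda_jy+\tau(\lambda_jy)\big)_{j\le r}\in(R/PZ)^r$$

enters every nonempty open set at arbitrarily large $y$. For a nonzero integer vector $(d_j)$ and $y>0$, write

$$\Phi(y)=\frac{2\pi}{P}\sum_jd_j\big(\lambda_jy+\tau(\lambda_jy)\big)=\sum_{l=1}^{2n+1}c_l\,y^{l/(2n+1)}.$$

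Let $z_j=|\lambda_j|^{1/(2n+1)}$. For $l\le2n$ we have $c_l=(2\pi\eta/P)\sum d_jz_j^l$. The sum runs over the $j$ with $\lambda_j>0$ if $l\le n$, and over those with $\lambda_j<0$ if $l>n$. Each of these two groups consists of at most $n$ distinct positive numbers $z_j$. By Vandermonde's determinant, not all $c_l$ vanish.

Thus $\Phi'(y)\sim cy^{\kappa-1}$ and $\Phi''(y)=O(y^{\kappa-2})$, for some $c\ne0$ and $0<\kappa\le1$. One integration by parts gives

$$\int_Y^{2Y}e^{i\Phi(y)}\,dy=O(Y^{1-\kappa})=o(Y).$$

By Weyl's criterion, the part of the curve with $Y\le y\le2Y$ becomes equidistributed as $Y\to\infty$. This proves the claim.

By the claim and (6), each $n$-configuration admits a $y>0$ with

$$\max_j\max_{|s|\le n}|\tilde\varphi(\lambda_jy+s)-\varphi(t_j+s)|<1/(2n).$$

The same $y$ works for all nearby configurations. By compactness, finitely many values of $y$ suffice. Let $T^*$ be the largest of them.

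It remains to restore periodicity. For a large multiple $Q$ of $P$, let $\tau_Q$ be a continuous $Q$-periodic function that equals $\tau$ on $[-Q/4,Q/4]$. Define $\varphi_Q$ by (5), with $\tau_Q$ in place of $\tau$. Then $\varphi_Q$ is $Q$-periodic and bounded by $1$, and $\varphi_Q\to\tilde\varphi$ uniformly on compacta as $Q\to\infty$. If $\varphi(t)=\sum_\omega b_\omega e^{i\omega t}$, then

$$\varphi_Q(t)=\sum_\omega b_\omega e^{i\omega t}\,(e^{i\omega\tau_Q}*K)(t).$$

So $\varphi_Q$ satisfies (i). Being periodic with bounded spectrum, it belongs to $\mathcal P$. Take $\varphi^*=\varphi_Q$ with $Q$ large. ∎

**Proof of Theorem 6:** Start with $\psi_0=\cos$, $\delta_{-1}=1/2$ and $T_1=1$. Whenever $\psi_n$ has been defined, let

$$\Lambda_n=\operatorname{sp}\psi_n,\qquad\delta_n=\tfrac12\min\{\delta_{n-1},\Delta(n,\Lambda_n)\}.$$

For $n\ge1$, apply Lemma 4 to $\psi_{n-1}$ with parameters $n,\delta_{n-1},4^{-n},T_n$. Call the resulting function $\psi_n$, and put $T_{n+1}=T_n+nT^*+n$. Since $\sum_{n\ge0}\delta_n\le1/2$, all $\Lambda_n$ lie in $D$.

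The $\psi_n$ converge uniformly on compacta to a function $\psi$ with $\|\psi\|_u\le1$, and

$$|\psi-\psi_n|\le4^{-n}/3\quad\text{on }[-T_{n+1},T_{n+1}].$$

The spectrum of $\psi$ lies in $D$, and within distance $\sum_{l\ge n}\delta_l\le\Delta(n,\Lambda_n)$ of $\Lambda_n$. As $\psi(0)\ge2/3$ and $0\notin D$, the function $\psi$ is nonconstant.

Any distinct nonzero $\lambda_j$, together with any $t_j$, form an $n$-configuration for all large $n$. By (iii) there are $y_n$ with

$$|\psi(\lambda_jy_n+s)-\psi_{n-1}(t_j+s)|<1/n+4^{-n}\qquad(|s|\le n).$$

Hence $\psi$ is decoupling. ∎

The thin spectrum is used through the following lemma.

**Lemma 5:** *Let $\Lambda\subset D$ be finite, let $\sigma$ be a test function with $\|\hat\sigma\|_u\le1$, and let $0<\varepsilon<1$. There is a $\delta>0$ such that every real bounded continuous $h$ with $\operatorname{sp}h\subset\Lambda+[-\delta,\delta]$ satisfies*

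$$\Big|\int h(a'x)\sigma(x)\,dx\Big|\le(\#\Lambda+\varepsilon)\|h\|_u\qquad\text{for all }a\in R^k.$$

*If $\Lambda=\{-1,1\}$, we may replace $\#\Lambda$ by $1$, and also require that $\min\{\sup h,-\inf h\}\ge(1-\varepsilon)\|h\|_u$.*

**Proof:** Suppose the inequality fails for $h_n$ and $a_n$, with $\|h_n\|_u=1$ and $\delta_n\to0$. For large $n$ the $h_n$ have uniformly bounded antiderivatives. Integration by parts in the direction $a_n$ shows that the integrals are $O(1/|a_n|)$. So $(a_n)$ is bounded.

By Bernstein's inequality and the Arzelà–Ascoli theorem, we may assume that $a_n\to a$ and that $h_n\to h$ uniformly on compacta. Then $h(t)=\sum_{\omega\in\Lambda}b_\omega e^{i\omega t}$ and $\|h\|_u\le1$. The limit of the integrals has modulus at most $\sum|b_\omega|\le\#\Lambda$, a contradiction. If $\Lambda=\{-1,1\}$, then $h$ is a real sinusoid and $\sum|b_\omega|=\|h\|_u\le1$.

For the last assertion, translate a sequence of normalized counterexamples so that $|h_n(0)|\to1$. A subsequence then converges to $\pm\cos$ uniformly on compacta, which is again a contradiction. ∎

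**Completion of the proof of Theorem 1:** Let $\psi$ be any function given by Theorem 6, and write $g\in\mathfrak N_k(\psi)$ as in (3). The convolution of $h_j$ with a Fejér kernel of spectrum $[-1/4,1/4]$ vanishes, so $\inf h_j\le0\le\sup h_j$. Hence (4) gives

$$|c|\le\|g\|_u,\qquad\sum_j\|h_j\|_u\le\sup g-\inf g\le2\|g\|_u.\tag{7}$$

Suppose $f\notin B(R^k)$. By Lemma 3(a), for each $n$ and $\Lambda$ there is a test function $\sigma_{n,\Lambda}$ with

$$\|\hat\sigma_{n,\Lambda}\|_u\le1,\qquad\int f\sigma_{n,\Lambda}\,dx\ge n(2\#\Lambda+3).$$

Let $\Delta(n,\Lambda)$ be the number $\delta$ that Lemma 5 provides for $\Lambda$, $\sigma_{n,\Lambda}$ and $\varepsilon=1/2$. Apply Theorem 6, and put $\sigma_n=\sigma_{n,\Lambda_n}$. As $|\int\sigma_n\,dx|\le1$, Lemma 5 and (7) yield

$$\Big|\int g\sigma_n\,dx\Big|\le|c|+(\#\Lambda_n+1)\sum_j\|h_j\|_u\le(2\#\Lambda_n+3)\|g\|_u.$$

By (2), $A_\psi(f)\ge n$ for every $n$.

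Now suppose $f\in B(R^k)$. Take a test function with $\|\hat\sigma\|_u\le1$, and let $0<\varepsilon<1$. Apply Theorem 6 with $\Delta$ identically equal to the number $\delta$ from the last part of Lemma 5. By (4),

$$\|g\|_u\ge|c|+(1-\varepsilon)\sum_j\|h_j\|_u,\qquad\text{while}\qquad\Big|\int g\sigma\,dx\Big|\le|c|+(1+\varepsilon)\sum_j\|h_j\|_u.$$

So (2) gives $A_\psi(f)\ge\frac{1-\varepsilon}{1+\varepsilon}\,|\int f\sigma\,dx|$. Taking the supremum over $\sigma$ and $\varepsilon$ and using Lemma 3(a), we obtain $\sup_\psi A_\psi(f)\ge\|f\|_B$. ∎

**Completion of the proof of Theorem 3:** Assume (a), and suppose that $D^\alpha f\notin B(R^k)$ for some $|\alpha|\le m$. Theorem 1 gives a nonconstant $\phi$ with spectrum in $D$ and $A_\phi(D^\alpha f)=\infty$. Let $\psi$ be its bounded antiderivative of order $|\alpha|$ with spectrum in $D$. This $\psi$ is admissible in (a). For the corresponding networks $g_n$, the functions $D^\alpha g_n$ lie in $\mathfrak N_k(\phi)$ and form an environment-free approximation of $D^\alpha f$, a contradiction.

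Thus $f$ has a representation (1), and by uniqueness of Fourier transforms $\xi^\alpha\,d\rho(\xi)$ is a finite measure for every $|\alpha|\le m$. This is (b). ∎

The positive part of Theorem 2 rests on a form of the reproducing formula of Calderón (1964). For related integral representations of networks, see Candès (1999) and Sonoda and Murata (2017).

**Lemma 6:** *Let $\psi$ be bounded, continuous and nonconstant. Every real Schwartz function $b$ can be written as $b(t)=\int\psi(\lambda t-\theta)\,d\rho(\lambda,\theta)$ with a finite signed measure $\rho$ on $R^2$. Consequently $b$ is the limit, uniformly on compacta, of a uniformly bounded sequence in $\mathfrak N_1(\psi)$.*

**Proof:** Let $W$ be the space of functions that have such a representation with complex $\rho$. By Fubini's theorem, if $h\in W$, then $\int h(\lambda t-\theta)\,d\rho(\lambda,\theta)\in W$ for every finite $\rho$. As in the first paragraph of the proof of Lemma 2, $W$ contains an $h$ with $\operatorname{sp}h\subset[1,2]$ and $h(0)=1$.

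Let $v$ be a test function supported in $(1,2)$ with integral $1$, and put $\chi(t)=\int h(\lambda t)v(\lambda)\,d\lambda$. Then $\chi\in W$, $\chi(0)=1$ and $\operatorname{sp}\chi\subset[1,4]$. Since $h$ has bounded derivatives and antiderivatives of all orders, integration by parts in $\lambda$ shows that $\chi$ is a Schwartz function. By convolution and reflection, $W$ contains the Schwartz function $K$ given by

$$\hat K(s)=C\big(|\hat\chi(s)|^2+|\hat\chi(-s)|^2\big),$$

where $C$ is chosen so that $\int_0^\infty\hat K(s)\,ds/s=1$. With $K_\lambda(t)=K(\lambda t)$, Fourier inversion and Fubini's theorem give

$$b(t)=\int_0^\infty(b*K_\lambda)(t)\,d\lambda.$$

Let $\zeta$ be a test function that vanishes near $0$ and equals $1$ on the support of $\hat K$. Put $b_\lambda=b$ for $\lambda<1$, and define $b_\lambda$ by $\hat b_\lambda(s)=\hat b(s)\zeta(s/\lambda)$ for $\lambda\ge1$. Then $b*K_\lambda=b_\lambda*K_\lambda$. As $\lambda\to\infty$, the function $\hat b_\lambda$ and its first two derivatives have $L^1$ norms $O(\lambda^{-2})$, so $b_\lambda$ has $L^1$ norm $O(\lambda^{-2})$ as well. Therefore

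$$b(t)=\int_0^\infty\!\!\int K(\lambda t-\lambda s)\,b_\lambda(s)\,ds\,d\lambda$$

is an integral with respect to a finite measure, and $b\in W$. Take real parts.

For the last assertion, restrict $\rho$ to a large compact set and discretize it. The resulting networks are bounded by $\|\psi\|_u$ times the total variation of $\rho$. ∎

**Proof of Theorem 2:** Let $f\in G(R^k)$. Lemma 6 with $b=\gamma$ gives $f(x)=\int\psi(a'x-\theta)\,d\rho(a,\theta)$ for some finite $\rho$. Discretizing as above yields uniformly bounded networks that converge to $f$ uniformly on compacta.

Now let $f\notin G(R^k)$. Fix a test function $b$ with support $[-1,1]$, with $0\le b\le1$, and with $b=1$ on $[-1/2,1/2]$. We call the functions $b(\lambda t-\theta)$, $\lambda\ne0$, *bumps*. Lemma 6 with $\psi=\gamma$ shows that $N_b\le CN_\gamma$ for some constant $C$. By Lemma 3(b), $\int f\sigma\,dx$ is therefore unbounded on the test functions with $N_b(\sigma)\le1$. Taking $a=0$ and $\theta=0$, we see that these satisfy $|\int\sigma\,dx|\le1$.

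*Construction of $\psi$.* The points $\pm\sqrt l$, $l=0,1,\dots$, divide $R$ into cells $C_1,C_2,\dots$, which we number in order of their distance from $0$. A cell containing a distant point $t$ has length of order $1/|t|$ and index of order $t^2$.

We fill the cells with bumps one after another, starting from $\eta_0=1/2$ and $L_0=1$. Suppose that $M_i$ bumps have been placed in the cells before $C_i$. Choose a test function $\sigma_i$ with

$$N_b(\sigma_i)\le1,\qquad\int f\sigma_i\,dx\ge i(M_i+3),$$

and let its support lie in $\{|x|\le R_i\}$. Choose $0<\eta_i\le\eta_{i-1}$ with $\eta_i(2R_i)^k\|\sigma_i\|_u\le1$. Divide $C_i$ into equal *slots* of length $L_i\le\eta_{i-1}L_{i-1}/i$. In the middle of each slot put a bump whose support has length $\eta_iL_i$.

Let $\psi$ be the sum of all the bumps. The sum is locally finite, so $\psi$ is infinitely differentiable, and $0\le\psi\le1$.

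*Single units.* We claim that

$$\Big|\int\psi(a'x-\theta)\sigma_i(x)\,dx\Big|\le M_i+3\qquad(a\ne0,\ \theta\in R).\tag{8}$$

Each bump contributes at most $1$ in absolute value. Let $I=\{a'x-\theta:|x|\le R_i\}$. Set aside the first $M_i$ bumps, and the at most two bumps whose slot has an endpoint of $I$ in its interior. Every other bump that meets $I$ has its slot inside $I$, so the supports of these bumps fill at most a fraction $\eta_i$ of $I$. Enclosing the ball $\{|x|\le R_i\}$ in a cube with an edge parallel to $a$, we see that together they contribute at most $\eta_i(2R_i)^k\|\sigma_i\|_u\le1$. This proves (8).

*Absence of cancellation.* Let $\ell_j(y)=\lambda_jy-\theta_j$, $j\le r$, be distinct nonconstant affine functions, and let $e_j\in\{0,1\}$. We claim that there is a $y$ with $\psi(\ell_j(y))=e_j$ for all $j$.

Let $Y$ be large. There are $O(Y)$ points of $[Y,Y+1]$ at which some $\ell_j$ equals an endpoint of a cell. So $[Y,Y+1]$ contains an interval $J$, of length at least a constant times $1/Y$, such that each $\ell_j(J)$ lies in a single cell $C_{i_j}$. The differences $|\ell_i-\ell_j|$, $i\ne j$, are bounded away from zero for large $y$, while the lengths of the cells tend to zero. Hence these cells are distinct, say $i_1<\dots<i_r$. All the indices are of order $Y^2$.

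Any interval of length $2L_i$ in $C_i$ contains a whole slot. It therefore contains an interval of length $\eta_iL_i/2$ on which $\psi=1$, and another on which $\psi=0$. Since $L_{i_1}\le1/i_1=O(Y^{-2})$, we can find an interval $J_1\subset J$ of length $\eta_{i_1}L_{i_1}/(2|\lambda_1|)$ on which $\psi\circ\ell_1=e_1$. The length of $\ell_2(J_1)$ is

$$\frac{|\lambda_2|}{2|\lambda_1|}\,\eta_{i_1}L_{i_1}\ \ge\ \frac{|\lambda_2|}{2|\lambda_1|}\,i_2L_{i_2}\ \ge\ 2L_{i_2}$$

for large $Y$. So there is an interval $J_2\subset J_1$ of length $\eta_{i_2}L_{i_2}/(2|\lambda_2|)$ on which $\psi\circ\ell_2=e_2$. After $r$ such steps the claim follows.

*Conclusion.* Write $g\in\mathfrak N_k(\psi)$ as $c+\sum_j\beta_j\psi(a_j'x-\theta_j)$, with distinct pairs $(a_j,\theta_j)$ and $a_j\ne0$. On a suitable line through the origin, the functions $a_j'x-\theta_j$ remain distinct and nonconstant. So $g$ takes all the values $c+\sum_je_j\beta_j$, which implies $|c|\le\|g\|_u$ and $\sum_j|\beta_j|\le2\|g\|_u$. By (8),

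$$\Big|\int g\sigma_i\,dx\Big|\le3(M_i+3)\|g\|_u.$$

Now (2) gives $A_\psi(f)\ge i/3$ for every $i$. ∎

**Proof of Theorem 4:** Necessity follows from Lemma 1. For sufficiency, let $V_k$ be the uniform closure of the complex span of $\mathfrak N_k(\psi)$, and let $\phi(t)=\int e^{ist}d\nu(s)$ be a nonconstant element of $V_1$. After a dilation, $1$ lies in the support of $\nu$.

As $\phi$ is uniformly continuous, $V_1$ contains $(\phi*w)(t)=\int e^{ist}\hat w(s)\,d\nu(s)$ for every Schwartz function $w$. These $\hat w$ are dense in $L^1(|\nu|)$. Hence $V_1$ contains $\phi_n(t)=\int e^{ist}d\nu_n(s)$, where $\nu_n$ is the restriction of $|\nu|$ to $(1-1/n,1+1/n)$, normalized to have mass $1$.

For a real trigonometric polynomial $F(x)=\sum_jc_je^{i\xi_j'x}$, put

$$F_n(x)=\sum_jc_j\phi_n(\xi_j'x)=\int F(sx)\,d\nu_n(s).$$

The first expression shows that $F_n\in V_k$. The second shows that $F_n$ is real, that $\|F_n\|_u\le\|F\|_u$, and that $F_n\to F$ uniformly on compacta.

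Let $f$ be bounded and the pointwise limit of continuous functions $f_l$, which we truncate so that $\|f_l\|_u\le\|f\|_u$. Cutting off, periodizing and taking Fejér means, we can approximate $f_l$ on $\{|x|\le l\}$ by trigonometric polynomials bounded by $\|f\|_u$. The preceding paragraph, followed by a slight rescaling, gives $g_l\in\mathfrak N_k(\psi)$ with $\|g_l\|_u\le\|f\|_u$ and $|g_l-f_l|<1/l$ on this ball. Then $g_l\to f$ pointwise. ∎

**Proof of Theorem 5:** Let $U_n$ be the set of $\psi\in E$ such that every $n$-configuration admits a $y$ with

$$\max_j\max_{|s|\le n}|\psi(\lambda_jy+s)-\psi(t_j+s)|<2/n.$$

By compactness, for a given $\psi\in U_n$ finitely many $y$ suffice, with a uniform margin in the inequality. So $U_n$ is open.

The elements of $\mathcal P$ with spectrum in $(-1,1)$ are dense in $E$, by a classical device of Levitan. Let $S(t)=(\sin\pi t/\pi t)^2$, so that $\sum_{l\in Z}S(t+l)=1$. For $\psi\in E$ and $0<\kappa<1$, the function

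$$\sum_{l\in Z}\psi\big(\kappa(t+lQ)\big)\,S(t/Q+l)$$

belongs to $\mathcal P$ and has spectrum in $\{|s|\le\kappa+2\pi/Q\}$. It tends to $\psi$ uniformly on compacta if first $Q\to\infty$ and then $\kappa\to1$. Lemma 4, with $\delta$ small, $\varepsilon\le1/n$ and $T\ge2n$, now shows that $U_n$ is dense. By Baire's theorem, $\bigcap_nU_n$ is a dense $G_\delta$ set. All its members are decoupling.

Let $\psi$ be decoupling and $g\in\mathfrak N_k(\psi)$. By (3) and (4),

$$g(x)=\inf g+\sum_j(h_j-\inf h_j)(a_j'x)$$

is a sum of ridge functions whose uniform norms add up to at most $3\|g\|_u$. Let $\sigma_\varepsilon(x)=\exp(-(\varepsilon+i)|x|^2)$, where $\varepsilon>0$. For a bounded ridge function $H$, integrating first over the $k-1$ directions in which $H$ is constant gives

$$\Big|\int H\sigma_\varepsilon\,dx\Big|\le\Big|\frac{\pi}{\varepsilon+i}\Big|^{(k-1)/2}\Big(\frac\pi\varepsilon\Big)^{1/2}\|H\|_u\le\pi^{k/2}\varepsilon^{-1/2}\|H\|_u.$$

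On the other hand, as $\varepsilon\to0$,

$$\int\cos(|x|^2)\,\sigma_\varepsilon(x)\,dx=\tfrac12(\pi/\varepsilon)^{k/2}+O(1).$$

By (2), $A_\psi(f)\ge\frac16\varepsilon^{-(k-1)/2}-o(1)$. For $k\ge2$ this tends to infinity. ∎
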